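# Step-Size Thresholds for Proper Mode Clustering by Overrelaxed Gaussian Mean Shift in One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—In one dimension, the Gaussian mean shift (MS) algorithm sends every point to the same stationary point as the gradient flow of the kernel density estimate. Lengthening its steps by a factor $\epsilon\in(1,2)$ preserves convergence but may change the destination. We determine how large $\epsilon$ can be when the algorithm is started from each of $n$ equally weighted sample points on the line. With $\kappa=\epsilon/(\epsilon-1)$, the smallest sample on which some point is misassigned has $(1+o(1))\kappa e^{\kappa}$ points as $\epsilon\downarrow1$. The transition is abrupt: for $\epsilon=1+c/\ln n$ and large $n$, no point of any sample is misassigned if $0<c\le1$, whereas all but $o(n)$ points can be misassigned if $c>1$. For independent samples from a positive density satisfying a regularity condition, with a polynomially small bandwidth, the first error appears at $\epsilon=1+(1+o(1))/\ln\ln n$.

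**Index Terms**—Mode clustering, mean shift algorithm, overrelaxation, proper stationary point, lower bound

## 1 INTRODUCTION

The mean shift (MS) algorithm [1], [2], [3] climbs a kernel density estimate (KDE) by repeatedly moving to a local average of the sample points. In mode clustering, it is run from every sample point, and points with a common limit form a cluster. The clusters that it is meant to compute are the basins of attraction of the gradient flow [4]. A modification of the algorithm should therefore be judged by where it converges, as well as by whether it converges.

A simple way to accelerate the algorithm is overrelaxation, which multiplies each step by a factor $\epsilon>1$. Adaptive overrelaxation was studied for bound optimization in [5] and applied to the MS algorithm in [6]. The work closest to this paper is that of Yamasaki and Tanaka [7]. They proved that, for a class of analytic kernels including the Gaussian kernel, the iterates converge for every $\epsilon\in(0,2)$. They also proved that in one dimension, with the Gaussian kernel and $\epsilon\le1$, the algorithm is *proper*, meaning that its limit is that of the gradient flow. They reported faster convergence with $\epsilon=1.9$, and cautioned that $\epsilon>1$ may harm clustering.

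These results leave open how much of the range $1<\epsilon<2$ can be used for clustering. Later convergence theory [8] covers more kernels but does not identify the limit. Consistency results such as [9] concern the modes of a fixed underlying density in a limit of small steps or bandwidths. To our knowledge, neither a threshold for properness in terms of the sample size nor the extent of the failure beyond it has been established.

In this paper, we show that, for initial points taken from an unweighted sample of size $n$, the properness theorem of [7] extends up to the step size

$$\epsilon_n=1+\frac{1}{\ln n-\ln\ln n-1+o(1)},\tag{1}$$

and no further. The reason is that an overrelaxed step can cross a valley of the KDE only if a peak exponentially higher in $1/(\epsilon-1)$ lies behind it. Slightly above (1), a single cluster can contain almost the whole sample, and one can prescribe, for almost all of its points, which ones are misassigned. We also find the threshold for random samples. Table 1 summarizes the results.

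**TABLE 1.** Main results for the Gaussian kernel, with $\kappa=\epsilon/(\epsilon-1)$. The last three rows concern unweighted samples and initial points taken from the sample.

| Dimension | Samples | Result |
|---|---|---|
| General | Arbitrary | No step crosses a valley if the maximum of the KDE is below $e^{\kappa-2}/\kappa$ times its initial value (Theorem 1) |
| 1-dim. | Worst case | The first error occurs at $n\sim\kappa e^\kappa$ as $\kappa\to\infty$ (Theorem 2) |
| 1-dim. | Worst case | Errors can be prescribed on almost all points with $n=O(\kappa^9e^\kappa)$ (Theorem 3) |
| 1-dim. | Random, under the assumptions of Section 4 | The first error occurs at $\kappa\sim\ln\ln n$ (Theorem 4) |

Section 2 formulates the problem. Section 3 treats arbitrary samples, and Section 4 treats random samples. Section 5 concludes the paper.

## 2 OVERRELAXED MEAN SHIFT ALGORITHM

We measure lengths in units of the bandwidth and drop normalizing constants. For sample points $x_1,\dots,x_n\in\mathbb R^d$, not necessarily distinct, and weights $w_i>0$, the KDE and the MS function are

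$$p(x)=\sum_{i=1}^nw_iK(x-x_i),\qquad K(x)=e^{-\|x\|^2/2},\qquad m(x)=\frac{\nabla p(x)}{p(x)}.$$

The sample is *unweighted* if all $w_i=1$. In that case $p\le n$ and $p(x_i)\ge1$. The overrelaxed MS algorithm is

$$y_{t+1}=T(y_t),\qquad T(y)=y+\epsilon m(y),\qquad 1<\epsilon<2.$$

Throughout, we write

$$\kappa=\frac{\epsilon}{\epsilon-1}>2,\qquad\theta=\frac1\kappa=1-\frac1\epsilon.$$

Except in Theorem 1 and Remark 1, we assume $d=1$.

We use the following facts from [7, Lemma 2, Theorem 1, Corollary 2].

- If $m(x)\ne0$, then $p(x+\lambda m(x))>p(x)$ for $0<\lambda<2$.
- The sequence $\{p(y_t)\}$ is non-decreasing. This remains true if $m(y_t)$ is replaced by $U_tm(y_t)$, where $U_t$ is a symmetric projection.
- Without such projections, $\{y_t\}$ converges to a stationary point of $p$.

**Definition 1 (Misassignment).** Following [7], the *proper stationary point* of $y_0$ is the limit of the solution of $\dot y=p'(y)$ started at $y_0$. We call $y_0$ *misassigned* if $\lim_ty_t$ is a different point.

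The proper stationary point is the first stationary point met when moving uphill from $y_0$. Some restriction on the initial point is needed for any guarantee with $\epsilon>1$.

**Example 1.** Let $p(y)=K(y)+2K(y-10)$ and $1<\epsilon\le2$. Since $T(0)<10$ and $T(y)\to+\infty$ as $y\to-\infty$, some $y_0<0$ satisfies $T(y_0)=10$. Then

$$p'(y_0)>0,\qquad p'(1)<0,\qquad p(T(y_0))>\max_{[y_0,1]}p.\tag{2}$$

The first two inequalities place the proper stationary point in $[y_0,1]$, and the third prevents convergence to it. The inequalities survive small changes of $y_0$ and $\epsilon$, and locally $C^1$-small changes of $p$. In particular, for large $M$ they hold for the unweighted sample consisting of $M$ copies of $0$, $2M$ copies of $10$, and one copy of $y_0$. □

## 3 PROPERTIES AND PROPERNESS OF THE OVERRELAXED ALGORITHM

### 3.1 Properties of a Single Step

**Definition 2 (Barrier).** A *barrier* is a point $z$ with $p'(z)=0$ and $p''(z)\ge0$.

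First, we show that a misassignment requires a step that reaches a barrier.

**Lemma 1.** *Assume that $y_0$ is misassigned. Then, after reflecting the line if necessary, there are an iterate $x=y_t$ and a barrier $z$ such that $y_0\le x<z\le T(x)$ and $p'>0$ on $[y_0,x]$.*

*Proof:* The point $y_0$ is not stationary. The stationary points are finite in number, since $p$ is analytic and they lie in the convex hull of the sample. Let $J$ be the largest open interval that contains $y_0$ and no barrier. Every stationary point in $J$ is a strict local maximum, so there is at most one. The proper stationary point of $y_0$ is the maximizer of $p$ on the closure of $J$.

Suppose that all iterates stay in $J$. Since $p(y_t)$ is non-decreasing, they cannot converge to an endpoint at which $p$ is smaller than at nearby points of $J$. The only remaining possible limit is the proper one.

Hence there is a first step, from some $x=y_t$, that leaves $J$. Assume that it reaches or passes the right endpoint $z$. Then $p'(x)>0$ and $p(y_0)\le p(x)<p(z)$. If $p'(y_0)<0$, then $p$ would decrease on $[y_0,z]$, a contradiction. Thus $y_0$ and $x$ both lie in the subinterval of $J$ where $p'>0$, and $y_0\le x$. ∎

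Next, we show that such a step forces the KDE to be very large behind the barrier. The proof uses the standard description of the derivatives of a Gaussian KDE by posterior moments; see, e.g., [10].

**Lemma 2.** *Let $z$ be a barrier with $x<z\le T(x)$, and put $L=z-x$. Then there is $s\ge(\kappa-1)/L$ such that*

$$\ln\frac{p(z+s)}{p(x)}\ \ge\ (1-2\theta)\Bigl(1+\frac{L^2+s^2}{2}\Bigr)-\ln\kappa\ \ge\ \kappa-2-\ln\kappa.\tag{3}$$

*Proof:* Translate so that $z=0$ and $x=-L$. Let $Y$ have the distribution $\sum_iw_iK(x_i)\delta_{x_i}/p(0)$. Then

$$p(y)=p(0)e^{-y^2/2}\,\mathbb Ee^{yY},\qquad m(y)=-y+\frac{\mathbb E[Ye^{yY}]}{\mathbb Ee^{yY}}.$$

The barrier condition says that $\mathbb EY=0$ and $\mathbb EY^2\ge1$. Put $a=\theta L$ and $Z=Y+a$. Together with $\epsilon m(-L)\ge L$, this gives

$$\mathbb EZ=a,\qquad\mathbb EZ^2\ge1+a^2,\qquad\mathbb E[Ze^{-LZ}]\ge0.\tag{4}$$

Define $P=p(0)e^{-(1-2\theta)L^2/2}$. For every function $F$,

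$$\sum_iw_iF(x_i+a)K(x_i-x)=P\,\mathbb E[F(Z)e^{-LZ}].\tag{5}$$

Taking $F=1$ and using $e^{-u}\le1-ue^{-u}$ and (4), we obtain $p(x)\le P$.

Let $\varphi(u)=u(1-e^{-Lu})\ge0$. By (4),

$$\mathbb E\varphi(Z)\le a.\tag{6}$$

Write $u^2=\beta(u)\varphi(u)$, where $\beta(u)=u/(1-e^{-Lu})$ and $\beta(0)=1/L$. The function $\beta$ is increasing and satisfies $\beta(u)\le\max(u,0)+1/L$. For $j\in\{0,1\}$, put

$$M_j=\mathbb E[\varphi(Z);Z>j],\qquad V_j=\mathbb E[Z\varphi(Z);Z>j],\qquad s_j=V_j/M_j-a,$$

where $s_j$ is defined when $M_j>0$. The case $j=1$ will be used in Theorem 2.

For $u>0$, one has $\varphi(u)\le u$, and $e^{su}/u$ is convex in $u$. Jensen's inequality therefore gives

$$\mathbb Ee^{s_jZ}\ge\mathbb E\Bigl[\varphi(Z)\frac{e^{s_jZ}}{Z};Z>j\Bigr]\ge\frac{M_j\,e^{s_j(s_j+a)}}{s_j+a}.$$

Consequently,

$$p(s_j)\ge\frac{PV_j}{(s_j+a)^2}\exp\Bigl(\frac{(1-2\theta)L^2+s_j^2}{2}\Bigr).\tag{7}$$

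Now take $j=0$. By (4), (6), and the bound on $\beta$, we have $1+a^2\le V_0+a/L$. Hence $V_0\ge1/\epsilon+a^2$ and $0<M_0\le a$. It follows that $s:=s_0\ge1/(\epsilon a)=(\kappa-1)/L$. The Cauchy–Schwarz inequality gives

$$(s+a)^2\le(1/\epsilon+a^2)(1+\epsilon s^2)\le V_0(1+\epsilon s^2).$$

By the tangent bound for the logarithm at $\epsilon\kappa$, and since $\ln\epsilon=-\ln(1-\theta)\le\theta+\theta^2$ for $\theta\le1/2$,

$$\ln(1+\epsilon s^2)\le\ln(\epsilon\kappa)+\theta(1-\theta)+\theta s^2-1\le\ln\kappa+\theta s^2-(1-2\theta).$$

Substitution in (7) proves the first inequality in (3), **even with $P$ in place of $p(x)$**. The second follows from $(L^2+s^2)/2\ge Ls\ge\kappa-1$. ∎

We call a function on a segment *unimodal* if it is first non-decreasing and then non-increasing, where either part may be empty.

**Theorem 1.** *Let the weights be arbitrary, and assume that $y_0\in\mathbb R^d$ satisfies*

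$$\sup p<\frac{e^{\kappa-2}}{\kappa}\,p(y_0).\tag{8}$$

*(i) For the iteration $y_{t+1}=y_t+\epsilon U_tm(y_t)$ with any symmetric projections $U_t$, the KDE is unimodal on every segment $[y_t,y_{t+1}]$.*

*(ii) If $d=1$, then $y_0$ is not misassigned.*

*Note.* For an unweighted sample, (8) holds at every sample point if $n<e^{\kappa-2}/\kappa$.

*Proof:* Condition (8) is inherited by every iterate. Part (ii) thus follows from Lemmas 1 and 2.

For (i), assume $U_tm(y_t)\ne0$, and let $u$ be the unit vector in that direction. The function $\xi\mapsto p(y_t+\xi u)$ is a weighted one-dimensional Gaussian KDE. Its MS function at $0$ equals $u\cdot m(y_t)=\|U_tm(y_t)\|$. By Lemma 2, the segment contains no barrier of this function, which proves unimodality. ∎

### 3.2 An Extremal Configuration

In the rest of Section 3, asymptotic notation refers to $\kappa\to\infty$ and implied constants are absolute.

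We construct a KDE with a very shallow valley just to the right of a mode. Put

$$D=\sqrt\kappa,\quad\tau=D^{-12},\quad c_1=-D^{-1}-\tau,\quad c_2=D-\tau,\quad c_0=-D-D^{-1}-D^{-2},$$

and define

$$Q(y)=AK(y-c_1)+BK(y-c_2),\qquad A=\frac{D^4}{K(c_0-c_1)},\qquad B=\frac{AK(c_1)}{D^2K(c_2)}.$$

Direct substitution gives

$$A=(1+o(1))\kappa^2e^{\kappa/2},\qquad B=(1+o(1))\kappa e^\kappa.\tag{9}$$

The next lemma allows an additional term $b$, which will be chosen differently in each of its three applications.

**Lemma 3.** *Let $\kappa$ be sufficiently large. Assume that a positive multiple of $p$ equals $Q+b$, where $|b|,|b'|,|b''|\le4$ on $[-2D,1]$. Assume also that $|y_0-c_0|$, $|b(y_0)-1|$, and $|b'(y_0)|$ are at most $D^{-3}$. Then:*

*(i) All points of $[y_0,0]$ have the same proper stationary point $y^*\in(-1,0)$.*

*(ii) No point of $[-1,0]$ is misassigned.*

*(iii) The point $y_0$ is misassigned.*

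*Proof:* We may assume $p=Q+b$. Put $\Delta=D+1/D$. The ratio of the second term of $Q(y)$ to the first is $e^{\Delta y}/D^2$, so

$$\frac{Q'}{Q}=H-\tau,\qquad H(y)=-y+\frac{D(e^{\Delta y}-1)}{D^2+e^{\Delta y}}.$$

One has $H(0)=H'(0)=0$ and

$$H''(y)=\frac{(D^2+1)^2\Delta e^{\Delta y}(D^2-e^{\Delta y})}{(D^2+e^{\Delta y})^3}.$$

Thus $H$ is convex and nonnegative on $(-\infty,1/D]$, and $H''=(1+o(1))D$ on $[0,2D^{-4}]$. On $[-1,1]$ we have $Q\ge e^{\kappa/2}$ and $|Q'|+|Q''|=O(\kappa)Q$. Hence, on that interval,

$$\ln p=\ln Q+O(e^{-\kappa/3}),\quad m=H-\tau+O(e^{-\kappa/3}),\quad m'=H'+O(e^{-\kappa/3}).\tag{10}$$

(i) On $[y_0,-1]$ one has $Q'\ge Q/2\ge D^4/4$, so $p'>0$. By (10), $m(0)<0$. At any zero $y\in(-1,0)$ of $m$, one has $H(y)\ge\tau/2$. Convexity then gives $H'(y)\le-H(y)/|y|\le-\tau/2$, so $m'(y)<0$. There is therefore exactly one zero $y^*$ in $[y_0,0]$, and $m$ changes from positive to negative there.

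(ii) On $[-1,0]$, (10) gives $T(y)<y+\epsilon H(y)$. The right-hand side is convex, vanishes at $0$, and equals $-(1+o(1))/D$ at $-1$. Thus $T(y)<0$. Also,

$$T(y)=(1-\epsilon)y+\epsilon(y+m(y))\ge-\epsilon(D^{-1}+2\tau)>-1.$$

The interval $[-1,0]$ is therefore invariant, and its only stationary point is $y^*$.

(iii) At $y_0$, the first term of $Q$ equals $Q_1=D^4(1+O(D^{-2}))$, and the second is at most $e^{-\kappa}Q_1$. With $g=c_1-y_0=D+O(D^{-2})$, we obtain

$$m(y_0)=g-\frac{g\,b(y_0)-b'(y_0)}{Q_1+b(y_0)}+O(De^{-\kappa})=g-D^{-3}+O(D^{-5}).$$

Therefore

$$\frac{y_1}{\epsilon}=y_0+m(y_0)-\frac{y_0}{D^2}=D^{-4}+O(D^{-5}).$$

Integrating $H-\tau$ gives

$$\ln\frac{Q(y_1)}{Q(0)}=\Bigl(\frac16+o(1)\Bigr)D^{-11},\qquad\ln\frac{Q(y^*)}{Q(0)}\le\tau=D^{-12}.$$

By (10), $p(y_1)>p(y^*)$, so the sequence cannot converge to $y^*$. ∎

### 3.3 The Critical Step Size

Let $n^*(\epsilon)$ be the smallest size of an unweighted sample in $\mathbb R$ that contains a misassigned sample point.

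**Theorem 2.** *As $\epsilon\downarrow1$,*

$$n^*(\epsilon)=(1+o(1))\,\kappa e^\kappa.$$

*Consequently, $\epsilon_n:=\inf\{\epsilon\in(1,2):n^*(\epsilon)\le n\}$ satisfies (1).*

*Proof:* For the upper bound, take $\lceil A\rceil$ copies of $c_1$, $\lceil B\rceil$ copies of $c_2$, and one copy of $y_0=c_0$. Then $b=p-Q$ is the sum of $K(\cdot-c_0)$ and two rounding terms. The rounding terms and their derivatives are exponentially small at $c_0$, and $|K|,|K'|,|K''|\le1$. Lemma 3 applies, and (9) gives the required size.

For the lower bound, consider a sample of size $n\le\kappa e^\kappa$ with a misassigned sample point $y_0$. Take $x$ and $z$ from Lemma 1, and use the coordinates and notation of the proof of Lemma 2. We have $P\ge p(x)\ge1$. Inequality (3), with $P$ in place of $p(x)$, yields

$$P\le e^2\kappa^2,\qquad L^2+s_0^2\le2\kappa+O(\ln\kappa).$$

Since $Ls_0\ge\kappa-1$, we get $(L-s_0)^2=O(\ln\kappa)$. Hence $L=(1+o(1))\sqrt\kappa$ and $a=o(1)$.

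We first sharpen Lemma 2. Define $\sigma\in[0,1]$ by $\mathbb E[\varphi(Z);Z\le1]=a\sigma$. From (4), (6), and $\beta(u)\le\max(u,1)/(1-e^{-L})$,

$$M_1\le a(1-\sigma),\qquad V_1\ge1+a^2-2e^{-L}-a\sigma\ge1-o(1).$$

In particular, $M_1>0$ and $\sigma<1$. Using $1/(1-\sigma)\ge1+\sigma$, we obtain

$$Ls_1=\kappa as_1\ge\kappa\bigl(1+(1-2a)\sigma-4e^{-L}\bigr).$$

Apply (7) with $j=1$. Since $(s_1+a)^2=(1+o(1))s_1^2$ and $\ln s_1^2\le\ln\kappa+\theta s_1^2-1$,

$$\begin{aligned}n\ge p(s_1)&\ge(1-o(1))\frac P\kappa\exp\bigl(1+(1-2\theta)Ls_1\bigr)\\&\ge(1-o(1))\frac P\kappa\exp\bigl(\kappa-1+(1-o(1))\kappa\sigma\bigr)\\&\ge(1-o(1))P\sigma e^\kappa.\end{aligned}\tag{11}$$

The last step uses $e^u\ge eu$.

We next bound $P\sigma$. Let $q$ be the contribution to $p(x)$ of the sample points with $x_i\le x+\kappa^{1/4}$. These points satisfy $x_i+a\le-(1-o(1))L$. For $u<0$ one has $\varphi(u)=|u|(1-e^{-L|u|})e^{-Lu}$. Thus (5) gives $Pa\sigma\ge(1-o(1))Lq$, and (11) becomes

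$$n\ge(1-o(1))\,q\,\kappa e^\kappa.$$

It remains to show that $q\ge1-o(1)$. Put $\eta=\kappa^{-1/8}$ and $x'=x-\eta$. If $y_0\ge x'$, then $y_0$ alone contributes at least $e^{-\eta^2/2}$ to $q$. Otherwise, Lemma 1 gives $p(x')\ge p(y_0)\ge1$ and $p'(x')>0$. With $u_i=\eta(x_i-x')$,

$$1\le p(x')+\eta p'(x')=e^{\eta^2/2}\sum_i(1+u_i)e^{-u_i}K(x_i-x).$$

The factor $(1+u_i)e^{-u_i}$ never exceeds $1$. For the points not counted in $q$, one has $u_i\ge\kappa^{1/8}$, so the factor is $o(\kappa^{-2})$. Since $p(x)\le e^2\kappa^2$, these points contribute $o(1)$ in total. Hence $q\ge1-o(1)$.

Finally, solving $\kappa+\ln\kappa=\ln n+o(1)$ gives $\kappa=\ln n-\ln\ln n+o(1)$, which is (1). ∎

**Remark 1.** In the extremal sample, $\sup p/p(y_0)\le(1+o(1))e^\kappa/\kappa$, and the KDE is not unimodal on the first step. This sample can be placed on a line in $\mathbb R^d$. The constant in (8) is therefore optimal up to a factor $e^2+o(1)$ in every dimension.

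**Example 2.** For the value $\epsilon=1.9$ used in [7], a small sample suffices. Take one point at $-1.5$, twelve at $0$, and twenty at $2.5$. Numerically, the proper stationary point of $y_0=-1.5$ is $y^*\approx0.34$, with $p(y^*)\approx13.45$. The first step lands at $y_1\approx0.775$, where $p(y_1)\approx13.48$. □

### 3.4 Behavior beyond the Critical Step Size

Theorem 2 concerns a single error. We now show that, at the cost of a factor polynomial in $\kappa$ in the sample size, errors can be prescribed on almost the whole sample.

**Theorem 3.** *For every sufficiently large $\kappa$, there are positive integers $N=O(\kappa^9e^\kappa)$ and $n=(1+O(1/\kappa))N$ with the following property. For every $S\subset\{1,\dots,N\}$, some unweighted sample of size $n$ in $\mathbb R$ contains points $x_1<\dots<x_N$ that share one proper stationary point, and $x_i$ is misassigned if and only if $i\in S$.*

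The idea is to attach a long, gentle slope to $Q$ and place the points on suitable orbits. Since the points themselves determine the orbits, we first fix an ideal KDE and then add a few correcting points to reproduce it.

*Proof:* Set

$$v=e^{-3\kappa},\quad k=\lceil\kappa^2\rceil,\quad r=100k^3,\quad\rho=r\lceil\kappa\rceil,\quad\ell=\lceil\kappa^2e^\kappa\rceil.$$

The convolution of $K$ with the measure $\mu(dx)=\rho e^{vx}dx$ is $\rho'e^{vy}$, where $\rho'=\rho\sqrt{2\pi}\,e^{v^2/2}$. Let $\tilde Q$ be $Q$ with its coefficients replaced by $\lceil\rho'A\rceil/\rho'$ and $\lceil\rho'B\rceil/\rho'$. Define

$$p_0(y)=e^{vy}+\tilde Q(y),\qquad m_0=p_0'/p_0,\qquad T_0(y)=y+\epsilon m_0(y).$$

*Step 1: Ideal orbits.* Put $R(y)=e^{-vy}\tilde Q(y)$. This is a positive combination of Gaussians centered at $c_1-v$ and $c_2-v$, and $m_0=v+R'/(1+R)$. On $[-6D,-1/2]$ one has $R/4\le R'\le7DR$ and $|R''|\le49\kappa R$. On $(-\infty,-5D]$, (9) gives $0\le R'\le e^{-10\kappa}$ and $|R''|\le e^{-10\kappa}$. Therefore

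$$\begin{aligned}&v\le m_0\le8D,\quad|m_0'|\le200\kappa m_0&&\text{on }[-6D,-1/2],\\&v\le m_0\le2v,\quad|m_0'|\le2e^{-10\kappa}&&\text{on }(-\infty,-5D].\end{aligned}\tag{12}$$

By the intermediate value theorem, each $\zeta_0\in\{c_0,-3/4\}$ has a backward orbit $\zeta_0>\zeta_1>\cdots$ with $T_0(\zeta_j)=\zeta_{j-1}$. Its gaps are at least $v$. They are at most $4v$ when the left endpoint is at most $-5D$.

*Step 2: The sample.* Let $\xi_j=v^{-1}\ln(1+vj)$ for integers $-\ell-2k\le j\le k$. Uniformly in this range, $\xi_j=j+o(1)$. Each cell $[\xi_j,\xi_{j+1}]$ has $\mu$-mass $\rho$. Divide every cell into $\rho-r$ subintervals of equal mass. Their lengths exceed $1/(2\rho)$, which is much larger than $v$.

The cells with $-\ell-k\le j<-k$ lie to the left of $-5D$ and contain $N=(\rho-r)\ell$ subintervals. In the interior of the $i$th one, choose $x_i$ from the backward orbit of $c_0$ if $i\in S$, and from that of $-3/4$ otherwise. In every subinterval of the remaining cells, choose any point.

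By Lemma 4 in the Appendix, we can add $r$ points to each cell so that its $\rho$ points have the same moments as $\mu$ on that cell, up to degree $k$. Finally, add $\lceil\rho'A\rceil$ copies of $c_1$ and $\lceil\rho'B\rceil$ copies of $c_2$. By (9), $N=O(\kappa^9e^\kappa)$ and

$$n=\rho(\ell+3k)+\lceil\rho'A\rceil+\lceil\rho'B\rceil=(1+O(1/\kappa))N.$$

*Step 3: Accuracy of the KDE.* The Fourier representation of $K$ gives $\sup|K^{(j)}|\le\sqrt{2^jj!}$. By Taylor's theorem and the equality of moments, replacing $\mu$ on one cell by its sample points changes the KDE and its first two derivatives by at most

$$2\rho\,\frac{\sqrt{2^{k+3}(k+3)!}}{(k+1)!}=\rho\,e^{-(1/2-o(1))k\ln k}.$$

On $[-\ell-k-1,1]$, the part of $\mu$ outside the cells contributes $O(\rho e^{-k^2/3})$ to these three functions. Summing the errors, we obtain on this interval

$$\bigl|(p/\rho'-p_0)^{(j)}\bigr|=o(e^{-2\kappa^2}),\qquad j=0,1,2.\tag{13}$$

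It follows that $p/\rho'$ satisfies the assumptions of Lemma 3 for every $y_0$ within $\kappa^{-2}$ of $c_0$. On $[-\ell-k-1,-1/2]$, where $p_0\ge1/2$, (12) and (13) also give $|T-T_0|\le e^{-\kappa^2}$ and $m>0$. Thus all of $x_1,\dots,x_N$ have the proper stationary point $y^*$ of Lemma 3.

*Step 4: Actual orbits.* Write $x_i=\zeta_J$, where $J\le(\ell+k+1)/v\le e^{5\kappa}$. By (12), for $j\ge1$ the map $T_0$ has Lipschitz constant at most $1+\Lambda_j$ within distance $\kappa^{-2}$ of $\zeta_j$, where

$$\Lambda_j=\begin{cases}400\kappa(\zeta_{j-1}-\zeta_j),&\zeta_j\ge-5D-1,\\e^{-9\kappa},&\text{otherwise.}\end{cases}$$

Here we used that $\ln m_0$ is $200\kappa$-Lipschitz on $[-6D,-1/2]$ and that $\epsilon m_0(\zeta_j)=\zeta_{j-1}-\zeta_j$. The terms of the first kind telescope, so $\sum_{j=1}^J\Lambda_j=O(\kappa^{3/2})$.

By induction along the orbit, the actual and ideal iterates of $x_i$ differ during the first $J$ steps by at most

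$$Je^{-\kappa^2}\exp\bigl(O(\kappa^{3/2})\bigr)<\kappa^{-2}.$$

If $i\in S$, the actual orbit therefore comes within $\kappa^{-2}$ of $c_0$, and Lemma 3(iii) shows that it does not converge to $y^*$. Otherwise it enters $[-1,0]$, and it converges to $y^*$ by Lemma 3(ii). ∎

**Corollary 1.** *Let $\epsilon=1+c/\ln n$ for a constant $c>0$, and consider unweighted samples of size $n$ in $\mathbb R$. If $c\le1$, then for all large $n$ no point of any such sample is misassigned. If $c>1$, there are such samples in which $n-o(n)$ points are misassigned.*

*Proof:* Here $\kappa=1+(\ln n)/c$. For $c\le1$, apply Theorem 2. For $c>1$, the sample of Theorem 3 with $S=\{1,\dots,N\}$ has size $o(n)$. Replicate it as often as possible, which does not change $T$. Put the remaining $o(n)$ points so far away that (13) still holds after rescaling. ∎

**Remark 2.** The errors need not be a relabeling of clusters. If $S$ consists of the odd indices, then every two consecutive points among $x_1,\dots,x_N$ are put in different clusters, although they all belong to one basin of the gradient flow.

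## 4 OVERRELAXATION ON RANDOM SAMPLES

Let $X_1,\dots,X_n$ be independent with a positive $C^1$ density $f$ on $\mathbb R$ such that, for some constant $C$,

$$|(\ln f)'|\le C(1+|\ln f|).\tag{14}$$

This condition covers finite normal mixtures and the logistic and Student densities. Let the bandwidth be $h=n^{-\alpha+o(1)}$ with $0<\alpha<1$. In our units, the unweighted sample is $x_i=X_i/h$. The step size may depend deterministically on $n$.

**Theorem 4.** *Under these assumptions, the following hold with probability tending to one as $n\to\infty$.*

*(i) If $\kappa\ge\ln\ln n+2\ln\ln\ln n$, no sample point is misassigned.*

*(ii) If $2<\kappa\le\ln\ln n-3\ln\ln\ln n$, some sample point is misassigned. This includes every fixed $\epsilon\in(1,2)$.*

*Proof:* By (14), $\ln(1+|\ln f|)$ is $C$-Lipschitz. In particular, $f$ is bounded, since a very large value would persist over a unit interval. Put $\lambda(x)=nhf(hx)$. If $\lambda(x)\ge1$, then $|\ln f(hx)|=O(\ln n)$. Hence (14) gives, uniformly,

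$$\lambda(x')=(1+o(1))\lambda(x)\quad\text{if }\lambda(x)\ge1\text{ and }|x'-x|\le n^{\alpha/2}.\tag{15}$$

(i) Let $N_j$ be the number of sample points in $[j,j+1)$, and let $\mu_j=\mathbb EN_j$. The Chernoff bound $\Pr(N_j\ge u)\le(e\mu_j/u)^u$ gives

$$\Pr(N_j\ge6\mu_j+6\ln n)\le2\mu_jn^{-4}.$$

For the at most $n$ indices with $\mu_j\ge24\ln n$, one also has $\Pr(N_j\le\mu_j/2)\le e^{-\mu_j/8}\le n^{-3}$. Since $\sum_j\mu_j=n$, with probability $1-O(n^{-2})$ none of these events occurs.

By (15), $\mu_i\le2\mu_j+1$ whenever $|i-j|\le3\ln n$. For such indices we then have $N_i\le24N_j+O(\ln n)$. Moreover, $N_{\lfloor x\rfloor}\le\sqrt e\,p(x)$, and sample points farther than $\ln n$ from $x'$ contribute $o(1)$ to $p(x')$. Summing the Gaussian weights over the unit intervals yields

$$p(x')=O(\ln n)\,p(x)\quad\text{if }p(x)\ge1\text{ and }|x'-x|\le\ln n.\tag{16}$$

Suppose that a sample point is misassigned. Lemmas 1 and 2 give points $x$ and $x'=z+s$ with $p(x)\ge1$ and $p(x')/p(x)\ge e^{\kappa-2}/\kappa$. Since $p\le n$, (3) forces $\kappa=O(\ln n)$ and then $|x'-x|=L+s=O(\sqrt{\ln n})$. The assumption on $\kappa$ implies $e^{\kappa-2}/(\kappa\ln n)\to\infty$, contradicting (16).

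(ii) Passing to subsequences, we may assume that either $\kappa\to\infty$ or $\epsilon$ converges to a limit in $(1,2]$.

In each case we choose a pattern of $N$ points at three locations, of diameter $o(\sqrt{\ln n})$, and a tolerance $\delta$. We say that the sample *contains the pattern* if it contains a translate of it, with each point displaced by at most $\delta$, and has no other point within distance $4\sqrt{\ln n}$. The other points then contribute $O(n^{-6})$ to $p$, $p'$, and $p''$ near the pattern.

If $\kappa\to\infty$, use the extremal sample of Theorem 2 and $\delta=e^{-2\kappa}$. The displacements change $p$, $p'$, and $p''$ by $O(\kappa e^{-\kappa})$, so Lemma 3 applies. In the other case, use the unweighted sample of Example 1 for the limiting step size, with a fixed $\delta$ small enough to preserve (2). In both cases, containing the pattern forces a misassignment for large $n$, and

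$$N\ln(N/\delta)=O(\kappa^2e^\kappa)=o(\ln n).\tag{17}$$

Since $nh\to\infty$ and $\inf f=0$, there is a point at which $\lambda=1$. By (15), there are $n^{\alpha/2-o(1)}$ disjoint windows of length $10\sqrt{\ln n}$ on which $1/2\le\lambda\le2$.

Consider a Poisson process of intensity $\lambda$. By (17), each window holds the pattern at its center, and nothing else, with probability at least

$$e^{-20\sqrt{\ln n}}\,\delta^N/N!=n^{-o(1)}.$$

The windows are independent, so the probability that none does is at most $\exp(-n^{\alpha/2-o(1)})$. Our sample is this process conditioned on having $n$ points, an event of probability at least $1/(e\sqrt n)$. The conditional failure probability therefore also tends to zero. ∎

**Remark 3.** Misassignment is measured against the gradient flow of the KDE. The errors exhibited in (ii) occur in the tails of $f$, and we do not claim that they affect a positive fraction of a random sample.

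## 5 CONCLUSIONS

We have determined how far the step size can be raised in the one-dimensional Gaussian properness theorem of [7], when the algorithm starts from the points of an unweighted sample. Although convergence holds for all $\epsilon<2$, correct assignment on every sample of size $n$ holds only up to $\epsilon=1+(1+o(1))/\ln n$. Beyond this scale, almost every point can be misassigned. For the random samples of Section 4, error-free assignment extends to $1+(1+o(1))/\ln\ln n$, so no fixed amount of overrelaxation preserves it. In general dimension, the worst-case scale $1/\ln n$ also governs whether a step can cross a valley of the KDE.

## APPENDIX

We use the following special case of a theorem of Kane [11, Proposition 20]. Let $\nu$ be a Borel probability measure on a compact interval $I$, and let $k\ge1$. Suppose that every polynomial $F$ of degree at most $k$ that is nonnegative on $I$ has total variation at most $C_0\int F\,d\nu$ on $I$. Then, for every integer $r>C_0/2$, there are $r$ points of $I$, not necessarily distinct, over which the average of every polynomial of degree at most $k$ equals its $\nu$-integral.

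**Lemma 4.** *Let $k\ge1$, $r=100k^3$, and $\rho>r$ be integers. Let $\mu$ be a measure of mass $\rho$ on a compact interval $I$, with a density whose maximum is at most $9/8$ times its minimum. Divide $I$ into $\rho-r$ subintervals of equal mass, and choose any point in each. Then one can add $r$ points of $I$ so that the resulting $\rho$ points satisfy $\sum_iF(x_i)=\int F\,d\mu$ for every polynomial $F$ of degree at most $k$.*

*Proof:* On these polynomials, define

$$\Gamma(F)=\frac1r\Bigl(\int F\,d\mu-\sum_{i=1}^{\rho-r}F(x_i)\Bigr),$$

so that $\Gamma(1)=1$. Let $F\ge0$ on $I$ with $\max_IF=1$. Since $F$ has at most $k$ monotone pieces, its total variation is at most $k$. Comparing $F(x_i)$ with the mean of $F$ on its subinterval gives

$$\sum_{i=1}^{\rho-r}F(x_i)\le\Bigl(1-\frac r\rho\Bigr)\int F\,d\mu+k.$$

Markov's polynomial inequality gives $|F'|\le2k^2/|I|$. Hence $F\ge1/2$ on an interval of length $|I|/(4k^2)$, and $\int F\,d\mu\ge\rho/(9k^2)$. It follows that

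$$\Gamma(F)\ge\frac1{9k^2}-\frac kr\ge\frac1{10k^2}.$$

Thus $\Gamma$ is a positive functional. By separation of convex sets, $(\Gamma(x),\dots,\Gamma(x^k))$ lies in the convex hull of $\{(x,\dots,x^k):x\in I\}$. Hence $\Gamma$ is integration against a probability measure on $I$. Kane's theorem applies with $C_0=10k^3$ and supplies the $r$ points. ∎
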